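# Submodular Minimization on Networked Lattices by Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gossip on a network of order lattices whose agents seek to minimize a sum of bounded submodular costs, each shared by a bounded number of neighbors. We introduce an order-preserving Laplacian on chains of lattice elements, of which the Tarski Laplacian is a special case. Under any live firing sequence, its heat flow brings the mean energy along the chain within $\varepsilon$ of the global minimum, relative to the total range of the costs, in $O(\varepsilon^{-2})$ rounds. The lattices may be any of finite height, with costs taking finitely many values, and each agent is assumed able to minimize over its own lattice. The number of rounds depends on neither the lattices nor the network. For integer costs, the flow finds an exact minimizer in pseudo-polynomially many rounds. Applications include nearest sections of sheaves of modular lattices and lattice homomorphisms, and local approximation of the noncommutative rank of a sheaf coboundary over any field.

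## I. Introduction

Heat flow for the graph Laplacian does two jobs. It brings a network to agreement, and it optimizes: the flow descends the Dirichlet energy, and its limit is the consensus nearest to the initial data [1]. Both properties persist for sheaves of inner product spaces [2]. The second is what makes Laplacians useful in distributed estimation and optimization.

For data valued in order lattices, the first job is done by the Tarski Laplacian of Ghrist and Riess [3], which Riess and Ghrist [4] turned into an asynchronous gossip protocol. Its heat flow finds the greatest consistent state below the initial data. It cannot weigh one agent against another: under consensus constraints, one agent reporting $\bot$ erases the data of all the others. The obvious repair is to give the agents costs and let each adopt a best response to its neighbors, but this stalls at local minima (§VI-A).

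We show that lattice diffusion can do the second job whenever the costs are submodular. Each agent keeps a *chain* of lattice elements and updates each level by a best response to nearby levels of its neighbors' chains. The resulting flow, like the Tarski flow, is order preserving and needs no synchronization. After $O(\varepsilon^{-2})$ rounds, the mean energy of its levels is within $\varepsilon$ of the *global* minimum, relative to the total range of the costs (Theorem 1). The constant depends only on how many agents share a cost. It does not involve the size, degree or spectral gap of the network, nor the size or height of the lattices, which need not be distributive or modular. The bound counts communication; minimization within one agent's lattice is treated as a local operation.

*Related work.* The Tarski Laplacian is developed further in [5] and extended to weighted lattices in [6]; see [7] for recent work on asynchronous lattice fixed points. These works compute fixed points rather than global minima of an energy. Asynchronous energy minimization for sheaves of vector spaces, under bounded delays, is treated in [8].

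On Boolean lattices and products of chains, submodular minimization reduces to convex optimization, which yields parallel and distributed methods [9]–[11]. On arbitrary finite lattices, sums of submodular costs are minimized by a linear program whose size grows with the cardinality of the lattices [12]. The closest result for infinite lattices is that of Hamada and Hirai [13], who treat modular lattices by a proximal method in a CAT(0) space. Their method is sequential, and its iteration bound grows with the rank and the number of costs. We know of no earlier bound independent of both the network and the lattices.

Two of our ingredients are borrowed. Monotonicity of best responses is due to Topkis [14]. Coupling copies of a system along a line, and analyzing the result by shifting its profile, comes from spatial coupling in coding theory [15], [16]. That method concerns recursions describing random ensembles. Here it is applied to an arbitrary fixed instance, and the shift is steered toward a minimizer by lattice operations.

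*Outline.* After background (§II) and the problem statement (§III), we define the Laplacian and prove the convergence theorems (§IV). Applications to sections and Betti numbers follow (§V). We close with examples illustrating the mechanism and the limits of locality (§VI).

## II. Background

### A. Lattices

All lattices have a least element $\bot$ and a greatest element $\top$. Products are ordered componentwise. The *height* of a lattice is the largest number of strict steps in a chain.

**Definition 1.** A real function $f$ on a lattice is *submodular* if
$$f(p\wedge q)+f(p\vee q)\le f(p)+f(q)\quad\text{for all }p,q.$$

Nonnegative combinations of submodular functions are submodular, and the minimizers of a submodular function are closed under meets and joins. The next lemma is the reason that heights do not enter the main theorem.

**Lemma 1.** *Let $f:\mathbf P\times\mathbf Q\to[0,\omega]$ be submodular. If $u\preceq u'$, then $f(u',c)-f(u,c)$ is nonincreasing in $c$. Consequently, for a chain $u^0\preceq\dots\preceq u^r$ and arbitrary $c^1,\dots,c^r\in\mathbf Q$,*
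$$\Big|\sum_{k=1}^r\big(f(u^k,c^k)-f(u^{k-1},c^k)\big)\Big|\le\omega .$$

*Proof.* For $c\preceq c'$, apply submodularity to $(u',c)$ and $(u,c')$. The sum therefore lies between the sums obtained by replacing every $c^k$ by $\top$ and by $\bot$. Both of these telescope. ∎

**Example 1.** If $\rho$ is order preserving and submodular and $\varphi$ preserves joins, then $\rho\circ\varphi$ is submodular, because $\varphi(p\wedge q)\preceq\varphi(p)\wedge\varphi(q)$. One may take $\rho$ to be a measure on a powerset, or entropy on the partitions of a finite probability space, with finer partitions larger. On any finite lattice, $\rho(p)=\#\{q:p\not\preceq q\}$ is submodular and strictly increasing.

**Example 2.** A modular lattice of finite height has a rank function satisfying $r(p\wedge q)+r(p\vee q)=r(p)+r(q)$, and a metric [17]
$$d(p,q)=2r(p\vee q)-r(p)-r(q).$$
By Example 1, $d$ is submodular as a function of the pair $(p,q)$.

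### B. Network sheaves and energies

Let $G=(V,E)$ be a simple graph with $N$ nodes. A *lattice-valued network sheaf* $\mathcal F$ assigns lattices $\mathcal F(i)$ and $\mathcal F(ij)$ to nodes and edges, together with structure maps $\mathcal F_{i\trianglelefteq ij}:\mathcal F(i)\to\mathcal F(ij)$ preserving joins and $\bot$. An *assignment* is a tuple $\mathbf y\in\prod_i\mathcal F(i)$. It is a *section* if $\mathcal F_{i\trianglelefteq ij}(y_i)=\mathcal F_{j\trianglelefteq ij}(y_j)$ on every edge.

**Definition 2.** A *submodular energy of arity $s$* is a finite sum
$$U(\mathbf y)=\sum_a f_a(\mathbf y).$$
Each *cost* $f_a$ is submodular, takes values in $[0,\omega_a]$, and depends only on the coordinates in a set $S_a$ of at most $s$ mutually adjacent nodes. The *total range* is $\Omega=\sum_a\omega_a$, which we take to be positive.

Costs on nodes and edges give $s=2$. The structure maps enter only through the costs. We write $f_a(u,c)$ for the value of $f_a$ when a specified node holds $u$ and the remaining nodes hold $c$.

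## III. Problem Formulation

Each agent knows its own lattice and the costs in which it takes part. As in [4], communication follows a *firing sequence* $\tau:\{0,1,2,\dots\}\to2^V$. At time $t$ the nodes of $\tau_t$ broadcast to their neighbors, after which all nodes compute. The agents do not know $\tau$ in advance.

**Assumption 1 (Liveness).** Every node fires infinitely often.

Time is measured in *rounds*. Put $t_0=0$, and let $t_{n+1}$ be the least time such that every node fires during $[t_n,t_{n+1})$. Within a round, some nodes may fire arbitrarily more often than others.

**Assumption 2 (Finiteness).** Each $\mathcal F(i)$ has finite height, and each cost takes finitely many values.

The lattices themselves may be infinite. Assumption 2 ensures that each submodular objective minimized by an agent below has a greatest minimizer, and so does $U$. We write $U^*=\min U$.

**Assumption 3 (Local computation).** Agent $i$ can find the greatest minimizer of such an objective on $\mathcal F(i)$.

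The problem is to minimize $U$ using only communication subordinate to $\tau$. Each agent will output a chain $x_i^1\preceq\dots\preceq x_i^m$, and we bound the mean energy of the assignments $\mathbf x^1,\dots,\mathbf x^m$. This is the expected energy when the agents share one random index $k$, which may be drawn in advance. Some such coordination is unavoidable in a bounded number of rounds (§VI-B). The exact result, Theorem 2, needs none.

## IV. A Coupled Laplacian

### A. The Laplacian

Fix positive integers $m$, the number of *levels*, and $w$, the *window*. An *array* is a sequence $\mathbf z=(\mathbf z^k)_{k\in\mathbb Z}$ of assignments, and arrays are ordered entrywise. A *profile* is an array that is nondecreasing in $k$ and has $\mathbf z^k=\bot$ for $k\le0$. A *state* is a profile with $\mathbf z^k=\top$ for $k>m$. A state thus consists of one chain of $m$ elements at each node.

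For $\eta\in\mathbb Z^V$, write $\mathbf z^\eta$ for the assignment $(z_i^{\eta_i})_{i\in V}$. An integer added to $\eta$ is added to every coordinate. Throughout, $\xi$ is uniform on $\{0,\dots,w-1\}^V$ and $\mathbb E$ denotes the average over $\xi$.

**Definition 3.** The *local objective* of node $i$ at level $k$ is
$$\Phi_i^k(u;\mathbf z)=\sum_{a:\,i\in S_a}\mathbb E\,f_a\Big(u,\big(z_j^{\,k+\xi_j-\xi_i}\big)_{j\ne i}\Big),\qquad u\in\mathcal F(i).$$
The *coupled Laplacian* $L$ sends an array $\mathbf z$ to the array whose entry $(L\mathbf z)_i^k$ is the greatest minimizer of $\Phi_i^k(\,\cdot\,;\mathbf z)$ for $1\le k\le m$. Its entries are $\bot$ for $k\le0$ and $\top$ for $k>m$.

The averages are finite sums, so $L$ is deterministic. Node $i$ needs only its neighbors' chains to evaluate it.

**Example 3.** Let the lattices be finite and let $w=1$. Take edge costs $\rho_{ij}\big(\mathcal F_{i\trianglelefteq ij}(y_i)\vee\mathcal F_{j\trianglelefteq ij}(y_j)\big)$, with $\rho_{ij}$ strictly increasing as in Example 1. Then $u$ minimizes $\Phi_i^k$ exactly when $\mathcal F_{i\trianglelefteq ij}(u)\preceq\mathcal F_{j\trianglelefteq ij}(z_j^k)$ for every neighbor $j$. The greatest such $u$ is
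$$\bigwedge_j\mathcal F^+_{i\trianglelefteq ij}\mathcal F_{j\trianglelefteq ij}(z_j^k),$$
where $+$ denotes the residual. On each level, $L$ is the Tarski Laplacian of [3].

**Lemma 2.** *Let $\mathbf z\preceq\mathbf z'$ be arrays, let $1\le k\le m$, and put $b=(L\mathbf z')_i^k$. For every $u\in\mathcal F(i)$,*
$$\Phi_i^k(u\wedge b;\mathbf z)\le\Phi_i^k(u;\mathbf z),\tag{1}$$
*with strict inequality unless $u\preceq b$. The operator $L$ is order preserving and maps states to states.*

*Proof.* The function $\Phi=\Phi_i^k$ is jointly submodular in its two arguments, so
$$\Phi(u;\mathbf z)-\Phi(u\wedge b;\mathbf z)\ge\Phi(u\vee b;\mathbf z')-\Phi(b;\mathbf z').$$
Since $b$ is the greatest minimizer, the right side is nonnegative, and positive unless $u\preceq b$.

For $u=(L\mathbf z)_i^k$, inequality (1) cannot be strict. Hence $L\mathbf z\preceq L\mathbf z'$.

If $\mathbf z$ is a state, the shifted array $\mathbf z'=(\mathbf z^{k+1})_k$ lies above $\mathbf z$. Thus $(L\mathbf z)^{k+1}=(L\mathbf z')^k\succeq(L\mathbf z)^k$ for $1\le k<m$. ∎

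### B. Gossip and a Lyapunov function

Each node remembers the latest broadcast of each neighbor. Let $\mathbf x[0]=\hat{\mathbf x}[-1]$ be the greatest state, equal to $\top$ at all positive levels. *Heat flow* is the system
$$\hat x_j[t]=\begin{cases}x_j[t],&j\in\tau_t,\\ \hat x_j[t-1],&j\notin\tau_t,\end{cases}\qquad\quad\mathbf x[t+1]=L\hat{\mathbf x}[t].\tag{2}$$
Lemma 2 and induction on $t$ give
$$\mathbf x[t+1]\preceq\mathbf x[t]\preceq\hat{\mathbf x}[t]\preceq\hat{\mathbf x}[t-1].$$
Every node fires during a round, so $\hat{\mathbf x}[t_{n+1}-1]\preceq\mathbf x[t_n]\preceq\hat{\mathbf x}[t_n]$. Applying $L$ yields
$$\mathbf x[t_{n+1}]\preceq L\mathbf x[t_n]\preceq\mathbf x[t_n].\tag{3}$$

The Lyapunov function is the *coupled energy* of an array,
$$J(\mathbf z)=\sum_{k=1-w}^{m}\mathbb E\,U(\mathbf z^{k+\xi}).$$
It has $m+w$ terms, each in $[0,\Omega]$. For fixed $\xi$, an entry $z_i^k$ with $1\le k\le m$ occurs in exactly one term, the one indexed by $k-\xi_i$. Therefore
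$$J(\mathbf z)=\Phi_i^k(z_i^k;\mathbf z)+\text{terms independent of }z_i^k.\tag{4}$$

**Lemma 3.** *Every profile $\mathbf z$ satisfies $\sum_{k=1}^mU(\mathbf z^k)\le J(\mathbf z)+sw\Omega$.*

*Proof.* Fix $a$ and $\xi$. On the coordinates in $S_a$, pass from $\eta=0$ to $\eta=\xi$ in at most $sw$ unit steps. By Lemma 1, each step changes $\sum_{k=1}^mf_a(\mathbf z^{k+\eta})$ by at most $\omega_a$. Sum over $a$ and average over $\xi$. The terms of $J$ with $k\le0$ are nonnegative. ∎

For a state $\mathbf x$, define the *dissipation*
$$D(\mathbf x)=\sum_{i\in V}\sum_{k=1}^m\gamma_i^k,\qquad\gamma_i^k=\Phi_i^k(x_i^k;\mathbf x)-\min_u\Phi_i^k(u;\mathbf x)\ge0.$$

**Lemma 4.** *Heat flow has the following properties.*

1. *For every profile $\mathbf z$ and time $t$, $J(\mathbf z\wedge\mathbf x[t])\le J(\mathbf z)$, with strict inequality unless $\mathbf z\preceq\mathbf x[t]$. In particular, $J(\mathbf x[t])$ is nonincreasing in $t$.*
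2. *For every $n$, $J(\mathbf x[t_{n+1}])\le J(\mathbf x[t_n])-D(\mathbf x[t_n])$.*

*Proof.* We have $\mathbf z\wedge\mathbf x[0]=\mathbf z$. Pass from $\mathbf z\wedge\mathbf x[t]$ to $\mathbf z\wedge\mathbf x[t+1]$ one entry at a time. Each step replaces an entry $u$ by $u\wedge(L\hat{\mathbf x}[t])_i^k$, and every intermediate array lies below $\hat{\mathbf x}[t]$. By (1) and (4), each step that changes an entry strictly decreases $J$. This proves the first part, whose last assertion is the case where $\mathbf z$ is an earlier state of the flow.

For the second part, put $\mathbf x=\mathbf x[t_n]$ and lower its entries to those of $L\mathbf x$ one at a time. Suppose $x_i^k$ is lowered to $b=(L\mathbf x)_i^k$ while the current array is $\mathbf z\preceq\mathbf x$. By (4) and Lemma 1, $J$ decreases by
$$\Phi_i^k(x_i^k;\mathbf z)-\Phi_i^k(b;\mathbf z)\ge\Phi_i^k(x_i^k;\mathbf x)-\Phi_i^k(b;\mathbf x)=\gamma_i^k.$$
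Thus $J(L\mathbf x)\le J(\mathbf x)-D(\mathbf x)$. By (3) and the first part, applied to the profile $L\mathbf x$, we also have $J(\mathbf x[t_{n+1}])\le J(L\mathbf x)$. ∎

### C. Convergence to the global minimum

The next lemma plays the part of a Nash inequality. It converts a global improvement of the energy into improvements that individual agents can find.

**Lemma 5.** *For every state $\mathbf x$, assignment $\mathbf y$, and integer $1\le q\le w$,*
$$\frac mq\,D(\mathbf x)\ge J(\mathbf x)-\sum_{k=1}^mU(\mathbf y\wedge\mathbf x^k)-\Big(\frac{s^2qm}{w}+(s+2)w\Big)\Omega .$$

*Proof.* Fix $p\in\{1,\dots,m\}$ and define a nondecreasing array
$$\mathbf g^k=(\mathbf y\wedge\mathbf x^{p-q})\vee\mathbf x^k.$$
Then $\mathbf g\succeq\mathbf x$. Moreover, $\mathbf g^k=\mathbf y\wedge\mathbf x^{p-q}$ for $k\le0$, and $\mathbf g^k=\mathbf x^k$ for $k\ge p-q$.

*Step 1: a trial move.* Node $i$ could replace $x_i^k$ by $x_i^k\wedge g_i^{k-q}$. Since $x_i^k\vee g_i^{k-q}=g_i^k$, submodularity applied to $(x_i^k,\mathbf x)$ and $(g_i^{k-q},\mathbf g)$ gives
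$$\gamma_i^k\ge\Phi_i^k(x_i^k;\mathbf x)-\Phi_i^k(x_i^k\wedge g_i^{k-q};\mathbf x)\ge\Phi_i^k(g_i^k;\mathbf g)-\Phi_i^k(g_i^{k-q};\mathbf g).$$
Let $e_i\in\mathbb Z^V$ be the $i$-th unit vector, and put
$$\partial_{a,i}(\eta)=f_a(\mathbf g^\eta)-f_a(\mathbf g^{\eta-qe_i}).$$
This vanishes when $\eta_i\le0$. Sum the preceding inequality over all $i$ and $1\le k\le p$, and reindex by $k-\xi_i$. The result is
$$D(\mathbf x)\ge\sum_a\sum_{i\in S_a}\mathbb E\sum_{k\le p-\xi_i}\partial_{a,i}(k+\xi).\tag{5}$$

*Step 2: a common upper limit.* Define
$$A_{a,i}(\eta)=\sum_{k\le p}\partial_{a,i}(k+\eta).$$
Splitting this sum by the residue of $k$ modulo $q$ and applying Lemma 1 gives
$$|A_{a,i}(\eta)|\le q\omega_a\quad\text{for all }\eta\in\mathbb Z^V.\tag{6}$$

The inner sum in (5) omits $\xi_i$ terms of $A_{a,i}(\xi)$. They compare the levels $p+l$ and $p+l-q$ of node $i$, for $1\le l\le\xi_i$, and at these levels $\mathbf g$ agrees with $\mathbf x$. Put $\phi(k)=f_a(x_i^k,\bot)$. By Lemma 1, the expected sum of the omitted terms is at most
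$$B_{a,i}(p)=\mathbb E\sum_{l=1}^{\xi_i}\big(\phi(p+l)-\phi(p+l-q)\big).$$
Hence
$$D(\mathbf x)\ge\sum_a\sum_{i\in S_a}\big(\mathbb E\,A_{a,i}(\xi)-B_{a,i}(p)\big).\tag{7}$$
The function $\phi$ does not depend on $p$. For each $l$, the sum over $p$ therefore telescopes to at most $q\omega_a$, and so
$$\sum_{p=1}^mB_{a,i}(p)\le wq\,\omega_a.\tag{8}$$

*Step 3: assembling the individual moves.* List $S_a$ as $i_1,\dots,i_r$ and put $\sigma_c=q(e_{i_1}+\dots+e_{i_{c-1}})$. Lowering the coordinates in turn gives
$$\sum_{c=1}^r\partial_{a,i_c}(k+\xi-\sigma_c)=f_a(\mathbf g^{k+\xi})-f_a(\mathbf g^{k-q+\xi}).$$
Summing over $k\le p$, we obtain
$$\sum_{c=1}^rA_{a,i_c}(\xi-\sigma_c)=\sum_{k=p-q+1}^{p}f_a(\mathbf x^{k+\xi})-q\,f_a(\mathbf y\wedge\mathbf x^{p-q}).$$
The laws of $\xi$ and $\xi-\sigma_c$ are at total variation distance at most $(c-1)q/w$. By (6), replacing $\xi-\sigma_c$ by $\xi$ changes the mean of the $c$-th term by at most $2(c-1)q^2\omega_a/w$. These errors sum to at most $s^2q^2\omega_a/w$. Thus (7) yields
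$$D(\mathbf x)\ge\sum_{k=p-q+1}^{p}\mathbb E\,U(\mathbf x^{k+\xi})-q\,U(\mathbf y\wedge\mathbf x^{p-q})-\frac{s^2q^2}{w}\Omega-\sum_a\sum_{i\in S_a}B_{a,i}(p).$$

*Step 4: summing over $p=1,\dots,m$.* The first term becomes $q$ sums, each containing all but $w$ terms of $J(\mathbf x)$. Its total is at least $q(J(\mathbf x)-w\Omega)$. Since $q\le w$,
$$\sum_{p=1}^mU(\mathbf y\wedge\mathbf x^{p-q})\le\sum_{k=1}^mU(\mathbf y\wedge\mathbf x^k)+w\Omega.$$
By (8), the terms $B_{a,i}(p)$ total at most $swq\Omega$. Dividing by $q$ proves the lemma. ∎

**Theorem 1 (Main Theorem).** *Let $U$ be a submodular energy of arity $s$ and total range $\Omega$, under Assumptions 1–3. For all $n\ge1$ and $t\ge t_n$, heat flow (2) satisfies*
$$\frac1m\sum_{k=1}^mU(\mathbf x^k[t])\le U^*+\Big(\frac{2s^2}{w}+\frac{6sw}{m}+\frac{8s^2m}{wn}\Big)\Omega.\tag{9}$$
*In particular, let $0<\varepsilon\le1$, $w=\lceil6s^2/\varepsilon\rceil$ and $m=w\lceil18s/\varepsilon\rceil$. Then the mean energy is at most $U^*+\varepsilon\Omega$ at all times after $\lceil456\,s^3/\varepsilon^2\rceil$ rounds.*

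*Proof.* Let $\mathbf y$ minimize $U$, and let $\bar{\mathbf y}$ be the profile equal to $\mathbf y$ at all positive levels. Then $J(\bar{\mathbf y})\le mU^*+w\Omega$. By Lemmas 3 and 4,
$$\sum_{k=1}^mU(\mathbf y\wedge\mathbf x^k[t])\le J(\bar{\mathbf y}\wedge\mathbf x[t])+sw\Omega\le mU^*+(s+1)w\Omega.\tag{10}$$
Define
$$\delta_n=\frac{J(\mathbf x[t_n])-mU^*}{m\Omega}-\frac{(2s+3)w}{m}.$$
This sequence is nonincreasing, and $\delta_0\le1$ because $J\le(m+w)\Omega$. Lemma 5 and (10) give $D(\mathbf x[t_n])\ge q\Omega(\delta_n-s^2q/w)$. By the second part of Lemma 4,
$$\delta_{n+1}\le\delta_n-\frac qm\Big(\delta_n-\frac{s^2q}{w}\Big)\qquad(1\le q\le w).$$

If $\delta_n\ge2s^2/w$, take $q=\lfloor w\delta_n/(2s^2)\rfloor$. Then $1\le q\le w$ and $q\ge w\delta_n/(4s^2)$, so
$$\delta_{n+1}\le\delta_n-\kappa\,\delta_n^2,\qquad\kappa=\frac{w}{8s^2m}.$$
As long as the sequence stays at least $2s^2/w$, its reciprocal therefore grows by at least $\kappa$ per round. Hence
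$$\delta_n\le\max\Big\{\frac{2s^2}{w},\frac1{\kappa n}\Big\}.$$

For $t\ge t_n$, Lemmas 3 and 4 bound the left side of (9) by $U^*+\big(\delta_n+(3s+3)w/m\big)\Omega$. This proves (9). The stated parameters make each of its three error terms at most $\varepsilon/3$. ∎

The parameters depend only on $s$ and $\varepsilon$, so the agents need no knowledge of the network beyond their neighbors.

### D. Exact minimizers

With larger parameters, a fixed level of the chain carries an exact solution.

**Theorem 2.** *In the setting of Theorem 1, suppose the costs and the $\omega_a$ are integers and each $\mathcal F(i)$ has height at most $H$. Put $w=16s^2\Omega$ and $m=48sw(\Omega+NH)$. At all times after $3072\,s^3\Omega(\Omega+NH)$ rounds, $\mathbf x^{m/2}[t]$ is the greatest minimizer of $U$.*

*If the minimizer is unique, the same holds when $\mathbf x[0]$ and $\hat{\mathbf x}[-1]$ are arbitrary states.*

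*Proof.* Let $\mathbf y$ be the greatest minimizer. Each error term in (9) is at most $1/(8\Omega)$, so the mean energy is at most $U^*+3/8$. By integrality, at most $3m/8$ levels fail to minimize $U$. Some level $k$ with $m/2<k\le m$ is therefore a minimizer, and
$$\mathbf x^{m/2}[t]\preceq\mathbf x^{m/2+1}[t]\preceq\mathbf x^k[t]\preceq\mathbf y.$$

For the reverse inequality, let $\mathcal P$ be the set of profiles equal to $\mathbf y$ above level $m$. The function $J$ takes finitely many values. Among its minimizers on $\mathcal P$, choose $\mathbf z$ with the fewest positive levels different from $\mathbf y$.

Suppose $\mathbf z^p=\dots=\mathbf z^{p+w-1}=\mathbf c\ne\mathbf y$ for some $p\ge1$. Delete level $p$ and move all higher levels down by one. The terms of $J$ with index below $p$ are unchanged, and each later term is replaced by its successor. So $J$ changes by $U(\mathbf y)-U(\mathbf c)\le0$, contradicting the choice of $\mathbf z$.

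Each value other than $\mathbf y$ thus occupies fewer than $w$ positive levels of $\mathbf z$. There are at most $NH$ such values, and $m/2>wNH$, so $\mathbf z^{m/2}=\mathbf y$. Since $\mathbf z\wedge\mathbf x[t]\in\mathcal P$, the strict inequality in Lemma 4 forces $\mathbf z\preceq\mathbf x[t]$. Both levels $m/2$ and $m/2+1$ of $\mathbf x[t]$ therefore equal $\mathbf y$.

For the last assertion, reverse the order of every lattice and relabel the levels by $k\mapsto m+1-k$. This preserves submodularity and the joint law of the differences $\xi_j-\xi_i$. It follows that the flow which starts at the least state and takes least minimizers carries the least minimizer of $U$ on the same two levels. By Lemma 2, flow (2) from arbitrary states stays between this flow and the flow from the greatest state. When the minimizer is unique, the two bounds agree at level $m/2$. ∎

Although $m$ is large here, a broadcast consists of at most $H+1$ lattice elements and the levels at which they begin.

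## V. Sections and Betti Numbers

### A. Nearest sections

Linear heat flow projects its initial data onto the nearest section. Theorem 2 supplies a counterpart for lattices.

**Corollary 1.** *Let $\mathcal F$ be a sheaf of modular lattices of height at most $H$ whose structure maps preserve binary meets as well as joins. Let $\mathbf o$ be an assignment of observations. Under Assumptions 1 and 3, gossip finds a section minimizing $\sum_id(y_i,o_i)$ in a number of rounds polynomial in $N$ and $H$.*

*Proof.* By Example 2, the energy
$$U(\mathbf y)=\sum_id(y_i,o_i)+(NH+1)\sum_{ij\in E}d\big(\mathcal F_{i\trianglelefteq ij}(y_i),\mathcal F_{j\trianglelefteq ij}(y_j)\big)$$
is submodular. The section $\bot$ has energy at most $NH$, and every assignment that is not a section has more. So the minimizers are exactly the nearest sections. Apply Theorem 2. ∎

The second sum is the disagreement function of [4], taken in the rank metric. For a constant sheaf on a connected graph, the corollary computes a median of the observations.

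It also applies to knowledge consensus. Give each agent an equivalence relation on a finite set $S$ of possible worlds. Let $\mathcal F(i)$ be the unions of its classes, included in $\mathcal F(ij)=2^S$. On a connected graph, a section is an event that is common knowledge whenever it occurs. Gossip finds such an event nearest to the agents' reports.

The hypothesis on meets matters: without it, the nearest-section problem is NP-hard. Given a graph $Y$, take for each vertex a node with lattice $\mathbf 2=\{0,1\}$ and observation $0$. For each edge $uv$ of $Y$, take:

- a node with lattice $\mathbf 2^2$ and observation $(0,0)$, tied to $u$ and $v$ by the projections;
- a copy of that node with observation $(1,1)$, tied to it by the identity;
- two nodes with lattice $\mathbf 2$ and observation $1$, tied to it by the join map $\mathbf 2^2\to\mathbf 2$.

Sections correspond to vertex sets $C$. The distance to the observations is $|C|+2|E(Y)|$ plus twice the number of uncovered edges. Its minimum determines the vertex cover number of $Y$.

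### B. Subspace diffusion

Let $\mathcal A$ be a network sheaf of finite-dimensional vector spaces over any field. Taking subspaces gives a sheaf of lattices. An assignment $\mathbf y$ of subspaces generates a subsheaf of $\mathcal A$ with Euler characteristic
$$\chi(\mathbf y)=\sum_i\dim y_i-\sum_{ij\in E}\dim\big(\mathcal A_{i\trianglelefteq ij}\,y_i+\mathcal A_{j\trianglelefteq ij}\,y_j\big).$$
Put $h(\mathcal A)=\max_{\mathbf y}\chi(\mathbf y)$. This number has two known interpretations.

First, multiply each block of the coboundary matrix of $\mathcal A$ by its own noncommuting indeterminate. By Fortin and Reutenauer [18], the rank of a linear matrix $\sum_ct_cM_c$ over the free skew field is
$$\min_X\Big(\operatorname{codim}X+\dim\sum_cM_cX\Big),$$
where $X$ ranges over subspaces of the domain. In our case, replacing $X$ by the direct sum of its projections to the nodes leaves $\sum_cM_cX$ unchanged. The *noncommutative rank* of the coboundary is therefore $\sum_i\dim\mathcal A(i)-h(\mathcal A)$.

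Second, $h(\mathcal A)$ minus the Euler characteristic of $\mathcal A$ is Friedman's *maximum excess* of the dual sheaf. Friedman [19] identifies this with the first twisted Betti number, per sheet, on covers of large girth.

Noncommutative rank is computable centrally in polynomial time [20]. Theorem 1 shows that it is also approximately local.

**Corollary 2.** *Let $\mathcal A$ be as above, let $\Omega$ be the sum of the dimensions of its node and edge spaces, and let $0<\varepsilon\le1$. There are numbers $b_i$, each determined by the restriction of $\mathcal A$ to a ball of radius $O(\varepsilon^{-2})$ about $i$, such that*
$$h(\mathcal A)-\varepsilon\Omega\le\sum_ib_i\le h(\mathcal A).$$
*The radius is independent of the graph, the dimensions and the field.*

*Proof.* The energy $U=\sum_i\dim\mathcal A(i)-\chi$ is the sum of the node costs $\operatorname{codim}y_i$ and edge costs of the form in Example 1. It has arity $2$ and total range $\Omega$. Run the flow of Theorem 1 with every node firing at every time, and put
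$$b_i=\frac1m\sum_{k=1}^m\Big(\dim x_i^k-\frac12\sum_{j:\,ij\in E}\dim\big(\mathcal A_{i\trianglelefteq ij}\,x_i^k+\mathcal A_{j\trianglelefteq ij}\,x_j^k\big)\Big).$$
After $n$ rounds, $b_i$ depends only on data within distance $n+1$ of $i$. The sum of the $b_i$ is the mean of $\chi(\mathbf x^k)$, so Theorem 1 gives the claim. ∎

Suppose degrees are at most $\Delta$ and dimensions at most $H$. Then $|b_i|\le(1+\Delta/2)H$ and $\Omega\le(1+\Delta/2)HN$. Averaging $b_i$ over randomly sampled nodes estimates $h(\mathcal A)/(HN)$ to any fixed accuracy, with probability at least $2/3$. The number of nodes inspected depends only on $\Delta$ and the accuracy. This is an analogue, for noncommutative rank, of the constant-time estimation of matching numbers by Nguyen and Onak [21].

## VI. Examples

### A. A moving front

Take the lattice $\mathbf 2$ at each node of a $\Delta$-regular graph, with energy
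$$U(\mathbf y)=\sum_{ij\in E}|y_i-y_j|+\lambda\sum_iy_i,\qquad0<\lambda<\Delta.$$
The minimizer is $\bot$. With $w=1$, the flow consists of ordinary best responses and never leaves $\top$: an agent that switches to $0$ saves $\lambda$ and pays $\Delta$.

Now let $w>\Delta/\lambda$ and let all nodes fire together, so that they hold identical chains. At the lowest level still holding $1$, an agent sees each neighbor as $1$ with probability $\frac12+\frac1{2w}$. Switching to $0$ saves $\lambda$ and costs only $\Delta/w$. The front between $0$ and $1$ therefore advances in every round, until all $m$ levels hold the minimizer.

### B. Limits of locality

The shared index in Theorem 1 cannot simply be dropped. Minimum vertex cover in a bipartite graph, with a unit penalty for each uncovered edge, is a submodular energy once the order on one side is reversed. Göös and Suomela [22] show that, for some $\delta>0$, no distributed algorithm using $o(\log N)$ rounds and private randomness approximates it within a factor $1+\delta$, even on two-colored graphs of maximum degree three.

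The number of rounds must also grow as $\varepsilon\to0$. On the path with nodes $0,\dots,2\ell$ and lattices $\mathbf 2$, take the node costs $1-y_0$ and $y_{2\ell}$. Put the cost $|y_i-y_{i+1}|$ on every edge except one, which is either the first or the last. In both instances, $U^*=0$ and $\Omega=2\ell+1$.

Every assignment with $y_\ell=1$ has energy at least $1$ in the first instance, and every assignment with $y_\ell=0$ does in the second. Node $\ell$ cannot distinguish the instances within $\ell-2$ synchronous rounds. Any protocol stopped by then has mean error at least $1/2$ on one of them.

Thus every protocol needs at least of order $1/\varepsilon$ rounds, while order $1/\varepsilon^2$ suffices by Theorem 1. We do not know whether the exponent $2$ can be lowered uniformly over all lattices.
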